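# How many digits does sphere-constrained quadratic programming need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel showed that $O(n^2\log n+nL)$ digits of the minimum of an $n$-variable quadratic function on the unit ball suffice to compare it with a rational threshold, where $L$ is the input length. We prove that this estimate is sharp up to a constant factor, for large $n$ and $L$ at least a constant times $n^2$. It remains sharp for sparse, strictly convex problems with condition number below 2. For integer data of norm at most $R$, with $n$ and $R$ above absolute constants, the worst-case precision is $\Theta(n^2\log R)$ bits. When the minimum is strictly below the threshold, the shortest feasible rational point meeting the threshold has worst-case length $\Theta(n^3\log R)$. In contrast, strictly convex instances can be decided by a Monte Carlo algorithm in $(n^{2.7}\log R)^{1+o(1)}$ bit operations.

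## 1 Witnesses for quadratic programming on a sphere

This report concerns the trust-region problem

$$
\begin{array}{ll}\text{minimize}& f(\mathbf x)=\tfrac12\mathbf x^TH\mathbf x+\mathbf c^T\mathbf x\\ \text{subject to}&\mathbf x^T\mathbf x\le1,\end{array}\tag{1}
$$

where $H$ is a symmetric $n\times n$ integer matrix and $\mathbf c$ is an integer vector. Write $\theta$ for the minimum. The decision problem QPSPHERE asks whether $\theta\le\zeta$ for a given rational $\zeta$. A *witness* is a rational vector $\mathbf x$ with $\mathbf x^T\mathbf x\le1$ and $f(\mathbf x)\le\zeta$. For $R\ge2$, an instance has *magnitude at most $R$* if $\|H\|_2$, $\|\mathbf c\|_2$, and the absolute values of the numerator and denominator of $\zeta$ are at most $R$. Logarithms are to base 2.

Vavasis and Zippel [1990] placed QPSPHERE in **P**. They approximate a minimizer until $\theta$ is known to $O(n^2\log n+nL)$ digits and then appeal to separation of polynomial roots. Later algorithms, such as those of Ye [1992] and Hazan and Koren [2016], reach a prescribed accuracy faster, and Grigoriev and Pasechnik [2005] give polynomial bounds for any fixed number of quadrics. All of these are upper bounds.

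Are so many digits ever needed? There are reasons to doubt it. If the ball is replaced by a polytope, some minimizer comes from a linear system, and $O(n\log(nR))$ bits per coordinate suffice (see Vavasis [1990]). One might also expect trouble in (1) only near the degenerate case, in which the Hessian of the Lagrangian is singular. Repeated squaring forces long solutions when many quadratic constraints are available; see Bienstock, Del Pia and Hildebrand [2023] on the size of rational solutions. But a witness has only two inequalities to satisfy. We know of no earlier lower bound matching the estimate of Vavasis and Zippel.

Our main result, Theorem 2, is that the digits are needed even far from degeneracy. For all $n$ and $R$ above absolute constants we construct instances of magnitude at most $R$ with

$$0<|\theta-\zeta|\le R^{-\Omega(n^2)}.$$

The matrix $H$ is sparse and positive definite, with condition number $1+O(R^{-1/4})$. In the instances with $\theta<\zeta$, every witness takes $\Omega(n^3\log R)$ bits, whether written in fractions or in binary floating point. Geometrically, the unit ball overlaps an almost round ellipsoid, yet every rational point in the overlap has cubic length. Both bounds are sharp up to the implied constants.

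It follows that any method which answers "yes" by exhibiting a witness needs cubic time. Our second result, Theorem 3, is that for positive definite $H$ a randomized algorithm can find the answer alone with exponent 2.7 in place of 3.

The closest earlier lower bound is that of Abrams, Landau, Pommersheim and Srivastava [2022]. They realize the polynomials $X^d-2(aX-1)^2$ of Mignotte [1982], with $a$ exponentially large, as factors of characteristic polynomials of nonsymmetric matrices with entries at most $h$. This gives eigenvalue gaps $h^{-\Omega(n^2)}$. We borrow their plan of producing an exponentially small number and then raising it to a high power. Their polynomials cannot be planted in (1), because the relevant polynomial here has at most two nonreal roots. We instead make the dual function of (1), after subtracting a constant, a positive multiple of a sum or difference of two squares that nearly vanish together.

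## 2 The dual function and an upper bound

Let $d_1,\dots,d_n$ be the eigenvalues of $H$, and let $c_i'$ be the coordinates of $\mathbf c$ in an orthonormal eigenbasis. Put $a=\max(0,-\min_i d_i)$. For $\mu>a$ define

$$
\mathbf x(\mu)=-(H+\mu I)^{-1}\mathbf c,\qquad F(\mu)=\mu+\mathbf c^T(H+\mu I)^{-1}\mathbf c=\mu+\sum_i\frac{c_i'^2}{d_i+\mu}.
$$

Completing the square gives, for every $\mathbf x$,

$$
2f(\mathbf x)+\mu(\mathbf x^T\mathbf x-1)=(\mathbf x-\mathbf x(\mu))^T(H+\mu I)(\mathbf x-\mathbf x(\mu))-F(\mu).\tag{2}
$$

Hence $F(\mu)\ge-2\theta$.

The optimality conditions for (1) supply a minimizer $\mathbf x^*$ and a multiplier $\mu^*\ge a$ with $(H+\mu^*I)\mathbf x^*=-\mathbf c$ and $\mu^*(\mathbf x^{*T}\mathbf x^*-1)=0$; see Section 2 of Vavasis and Zippel [1990]. As $\mu\downarrow\mu^*$, the value $F(\mu)$ tends to $\mu^*+\mathbf x^{*T}(H+\mu^*I)\mathbf x^*=-2\theta$. Thus $\mu^*$ is not a pole of the rational function $F$, and

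$$
2(\zeta-\theta)=F(\mu^*)+2\zeta=\inf_{\mu>a}\,\bigl(F(\mu)+2\zeta\bigr).\tag{3}
$$

This is the familiar duality theorem for (1); see Stern and Wolkowicz [1995]. It holds for real data. When $H$ is positive definite, the infimum is a minimum over $\mu\ge0$.

The following upper bound is the counterpart, in terms of $R$, of the estimate of Vavasis and Zippel. Its proof is a standard norm argument.

**Theorem 1** *If an instance has magnitude at most $R$ and $\theta\ne\zeta$, then*

$$|\theta-\zeta|\ge(3R)^{-2n(n+2)}.$$

*If $\theta<\zeta$, there is a witness whose coordinates are binary fixed-point numbers of $O(n^2\log R)$ bits each.*

PROOF. Let $D$ be the monic denominator of $F$ in lowest terms. Its coefficients are rational and its roots are among the algebraic integers $-d_i$, so its coefficients are integers. The expansion of $F$ at infinity has integer coefficients too. Therefore, if $q$ is the denominator of $\zeta$, then $P=qD\,(F+2\zeta)$ is an integer polynomial. Also $D^2F'$ is a monic integer polynomial of degree at most $2n$.

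By (3), either $\mu^*=a$ or $F'(\mu^*)=0$. For complex $z$ with $|z|>2R$ we have $|1-F'(z)|<1$. In both cases, then, $\mu^*$ is an algebraic integer of degree at most $2n$ whose conjugates lie in $|z|\le2R$. On that disk,

$$|D(z)|\le(3R)^n,\qquad |P(z)|\le R\left[4R(3R)^n+R^2(3R)^{n-1}\right]\le(3R)^{n+2}.$$

The norm of the nonzero algebraic integer $P(\mu^*)$ is at least 1 in absolute value. Hence $|P(\mu^*)|\ge(3R)^{-(n+2)(2n-1)}$. Dividing by $2q|D(\mu^*)|\le(3R)^{n+1}$ proves the first claim.

For the second, round each coordinate of $\mathbf x^*$ toward zero to $B$ binary places. The point stays in the ball, where $\|\nabla f\|\le2R$. So $f$ increases by at most $2R\sqrt n\,2^{-B}$, and $B=O(n^2\log R)$ suffices. ∎

## 3 A rational orthogonal matrix

Our Hessians are built from a sparse orthogonal matrix whose resolvent has a closed form. Fix integers $s\ge25$ and $k\ge2$ and a sign $\chi=\pm1$. Put

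$$
m=2k+4,\qquad \eta=\frac{2s}{s^2+1},\qquad\sigma=\frac{s^2-1}{s^2+1},\qquad w=\frac1\eta .
$$

Then $\eta^2+\sigma^2=1$ and $w>s/2>12$.

Name the standard basis vectors of $\mathbb R^{2k+2m}$

$$\mathbf e_0,\dots,\mathbf e_{2k-1},\qquad \mathbf u_0,\dots,\mathbf u_{m-1},\qquad\mathbf v_0,\dots,\mathbf v_{m-1},$$

and adopt the conventions $\mathbf e_{2k}=\mathbf u_0$ and $\mathbf u_m=\chi\mathbf e_0$. For $0\le i<2k$ and $0\le j<m$, define

$$
V\mathbf e_i=\mathbf e_{i+1},\qquad V\mathbf u_j=\eta\mathbf u_{j+1}+\sigma\mathbf v_j,\qquad V\mathbf v_j=-\sigma\mathbf u_{j+1}+\eta\mathbf v_j .
$$

The images are orthonormal, so $V$ is orthogonal. It has at most two nonzero entries in each row and column. In the language of digital filters, $V$ is a closed loop of delays and lossless all-pass sections; compare Gray and Markel [1975].

For $0<t<1$ let

$$
\Pi=(I-tV)^{-1}+(I-tV^T)^{-1}-I=(t^{-1}-t)\left[(t+t^{-1})I-V-V^T\right]^{-1}.\tag{4}
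$$

The second equality follows on multiplying by $(I-tV)(I-tV^T)$. Define also

$$
\beta=\frac{t(\eta-t)}{1-\eta t}=\frac{t(1-wt)}{w-t},\qquad\Theta=\chi\,t^{2k}\beta^m .
$$

Both are less than 1 in absolute value.

**Lemma 1** *For $0\le i\le2k$ and $0\le j<m$,*

$$
\mathbf e_i^T\Pi\mathbf e_0=\frac{t^i+t^{-i}\Theta}{1-\Theta},\qquad
\mathbf u_j^T\Pi\mathbf e_0=\frac{t^{2k}\beta^j+\chi\beta^{m-j}}{1-\Theta}.
$$

PROOF. Let $\mathbf y=(I-tV)^{-1}\mathbf e_0$, so that $\mathbf y=\mathbf e_0+tV\mathbf y$. Write $y[\mathbf b]$ for $\mathbf b^T\mathbf y$. The equation at $\mathbf e_{i+1}$ is $y[\mathbf e_{i+1}]=t\,y[\mathbf e_i]$. The equation at $\mathbf v_j$ gives $y[\mathbf v_j]=t\sigma\,y[\mathbf u_j]/(1-\eta t)$. Consequently

$$\mathbf u_{j+1}^T(tV\mathbf y)=t\bigl(\eta\,y[\mathbf u_j]-\sigma\,y[\mathbf v_j]\bigr)=\beta\,y[\mathbf u_j].$$

Going once around the loop, we find $y[\mathbf e_0]=1+\Theta\,y[\mathbf e_0]$. Hence

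$$y[\mathbf e_i]=\frac{t^i}{1-\Theta},\qquad y[\mathbf u_j]=\frac{t^{2k}\beta^j}{1-\Theta}.$$

For $\mathbf z=(I-tV^T)^{-1}\mathbf e_0$ the same elimination runs backward. It gives $z[\mathbf u_j]=\beta\,z[\mathbf u_{j+1}]$, then $z[\mathbf e_i]=t\,z[\mathbf e_{i+1}]$ for $1\le i<2k$, and finally $z[\mathbf e_0]=1+t\,z[\mathbf e_1]$. Thus

$$\mathbf e_i^T(\mathbf z-\mathbf e_0)=\frac{t^{-i}\Theta}{1-\Theta},\qquad z[\mathbf u_j]=\frac{\chi\beta^{m-j}}{1-\Theta}.$$

The lemma follows because $\Pi\mathbf e_0=\mathbf y+\mathbf z-\mathbf e_0$. ∎

Next we choose six vectors $\mathbf g_l$ with positive weights $\alpha_l$.

| $l$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $\mathbf g_l$ | $\mathbf e_0$ | $\mathbf e_0-\mathbf e_1$ | $\mathbf e_0-\mathbf e_k$ | $\mathbf e_0+\mathbf e_{k-1}$ | $\mathbf e_0+\mathbf e_2$ | $\mathbf e_0+\mathbf e_{2k}$ |
| $\alpha_l$ | $w^2-4w-4$ | $w$ | $w$ | $1$ | $1/2$ | $1/2$ |

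Note that $\sum_l\alpha_l\|\mathbf g_l\|^2=w^2$. The weights are chosen to reproduce the square of

$$\phi(t)=t^{-1}-w+t^k .$$

**Lemma 2** *For $0<t<1$,*

$$
\sum_l\alpha_l\,\mathbf g_l^T\Pi\mathbf g_l=\frac{\phi(t)^2+\Theta\,\phi(1/t)^2}{1-\Theta}-(t^{-1}-t)(t+t^{-1}-2w).
$$

PROOF. For every integer $i$ put $\pi_i=(t^i+t^{-i}\Theta)/(1-\Theta)$. The matrix $\Pi$ is symmetric and commutes with $V$, and $\mathbf e_i=V^i\mathbf e_0$. By Lemma 1, therefore,

$$(\mathbf e_0\pm\mathbf e_i)^T\Pi(\mathbf e_0\pm\mathbf e_i)=2\pi_0\pm2\pi_i\qquad(1\le i\le2k).$$

So the left side of the asserted identity is

$$\pi_2-2w\pi_1+w^2\pi_0+2\pi_{k-1}-2w\pi_k+\pi_{2k}.$$

On the other hand,

$$\phi(t)^2=t^{-2}-2wt^{-1}+w^2+2t^{k-1}-2wt^k+t^{2k}.$$

Thus the fraction on the right side is the same combination with $\pi_{-2},\pi_{-1}$ in place of $\pi_2,\pi_1$. Since $\pi_{-i}-\pi_i=t^{-i}-t^i$, it exceeds the left side by $(t^{-2}-t^2)-2w(t^{-1}-t)$, as claimed. ∎

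Adding to a polynomial its reversal times a function of modulus one on the unit circle is a device of Salem [1945]. Here that function is $\Theta$, and it has a zero of order $m$ exponentially close to a zero of $\phi$.

## 4 Convex instances that need all the digits

We first work with rational data and clear denominators at the end. Each $(2s)^2\alpha_l$ is a positive integer. By Lagrange's four-square theorem we can write $\alpha_l=r_{l1}^2+\dots+r_{l4}^2$, where each $r_{li}$ is a nonnegative multiple of $1/(2s)$.

Let $H$ be block diagonal with 24 copies of

$$\tfrac w2I-V-V^T .$$

Let $\mathbf c$ have the 24 blocks $r_{li}\mathbf g_l$, and let $\zeta=-3w/4$. The dimension is $144k+192$. We may increase it by appending diagonal entries $w/2$ to $H$ and zeros to $\mathbf c$, which leaves $F$ unchanged.

The eigenvalues of $H$ lie in $[w/2-2,\,w/2+2]$, so its condition number is at most $1+8/(w-4)<2$. Since $\|\mathbf c\|=w>\|H\|$, the constraint is active. Taking norms in $(H+\mu^*I)\mathbf x^*=-\mathbf c$ gives

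$$\mu^*\ge w/2-2\ge\|H\|/2.\tag{5}$$

Substitute $\mu=t+t^{-1}-w/2$. The range $\mu\ge0$ corresponds to $0<t\le t_0$, where $t_0<1$ solves $t_0+t_0^{-1}=w/2$. From $w/2-1<t_0^{-1}<w/2$ we get

$$\frac2w<t_0<\frac5{2w}<\frac5s\le s^{-1/2}\le\frac15.\tag{6}$$

Put

$$\psi=t^k\phi(1/t)=1-wt^k+t^{k+1},\qquad\Delta=(t^{-1}-t)(1-\Theta).$$

Then (4) and Lemma 2 give the central identity

$$
F(\mu)+2\zeta=\frac{\phi^2+\chi\,\beta^m\psi^2}{\Delta}.\tag{7}
$$

By (6), the following bounds hold on $0<t\le t_0$:

$$\tfrac12\le\psi\le1,\qquad|\beta|\le\tfrac14,\qquad|\Theta|\le\tfrac14,\qquad\Delta\ge1.$$

Moreover $1-wt=t(\phi-t^k)$, so

$$
\beta=\frac{t^2}{w-t}\,(\phi-t^k),\qquad 0<\frac{t^2}{w-t}<\frac1{100}.\tag{8}
$$

Since $\phi(1/w)>0>\phi(2/w)$, the function $\phi$ has a zero $\hat t$ in $(1/w,2/w)$. Let $\hat\mu$ be the corresponding value of $\mu$, and let $b=|\beta(\hat t)|$. By (8),

$$0<b<\hat t^{\,k}/100.\tag{9}$$

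**Lemma 3** *For either sign, $0<\chi(\zeta-\theta)\le s^{-k^2}$.*

PROOF. Recall that $m$ is even. Suppose $\chi=1$. By (8), $\phi$ and $\beta$ have no common zero, so (7) is positive for all $\mu\ge0$. At $\hat\mu$ it is at most $b^m\le t_0^{km}$.

Suppose $\chi=-1$. Then (7) is negative at $\hat\mu$, and hence at its minimizer. At the minimizer, therefore, $\phi^2<\beta^m\le\beta^2$. Now (8) gives $|\beta|\le(|\beta|+t^k)/100$, so $|\beta|\le t^k$. The minimum of (7) is thus at least $-\beta^m\ge-t_0^{km}$.

In both cases the claim follows from (3), since $t_0^{km}\le s^{-km/2}\le s^{-k^2}$. ∎

A small gap forces a large common denominator in any witness. To bound the total length, we need information about many individual coordinates.

Consider the block in which $\mathbf c$ equals $r\mathbf e_0$, where $r$ is the largest of $r_{11},\dots,r_{14}$. Since $\alpha_1/4\le r^2\le\alpha_1$, we have $w/3\le r\le w$. For a vector $\mathbf x$, let $\xi_j$ be its coordinate along $\mathbf u_j$ in this block.

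**Lemma 4** *Let $\chi=1$, and put $T_j=\hat t^{\,2k}b^j$. Every real $\mathbf x$ with $\mathbf x^T\mathbf x\le1$ and $f(\mathbf x)\le\zeta$ satisfies*

$$T_j/4\le|\xi_j|\le4T_j\qquad(1\le j\le k).$$

PROOF. Apply (2) at $\hat\mu$. The eigenvalues of $H+\hat\mu I$ exceed 1, so

$$\|\mathbf x-\mathbf x(\hat\mu)\|^2\le F(\hat\mu)+2\zeta\le b^m.$$

By (4) and Lemma 1, the relevant coordinate of $\mathbf x(\hat\mu)$ is

$$-\frac r\Delta\left(\hat t^{\,2k}\beta^j+\beta^{m-j}\right),$$

with $\beta$ and $\Delta$ evaluated at $\hat t$. There $\frac34(\frac w2-\frac15)\le\Delta\le w$, which gives $\frac13\le r/\Delta\le3$. Finally, for $j\le k$, (9) shows that

$$b^{m-j}\le b^{m/2}\le b^{j+2}\le10^{-4}\,T_j .$$

Hence $|\xi_j|$ differs from $(r/\Delta)T_j$ by at most $4\cdot10^{-4}\,T_j$. ∎

These coordinates are tiny and nonzero, so as fractions they are long. A tiny number can be short in floating point, however, and we want to exclude this escape.

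DEFINITION. *Write a nonzero rational number as $2^ep/q$ with $p,q$ odd and coprime. Its* **length** *is $\log|pq|$. Zero has length 0, and the length of a vector is the sum of the lengths of its coordinates.*

The exponent $e$ is not charged. Length is therefore a lower bound on the number of bits used by fractions, by binary fixed point, and by binary floating point.

**Theorem 2** *There are absolute constants $\delta>0$, $n_0$ and $R_0$ with the following property. For all $n\ge n_0$, all $R\ge R_0$ and each $\chi=\pm1$, there is an $n$-variable instance with integer $H,\mathbf c,\zeta$ and magnitude at most $R$ such that:*

*(a) $H$ is positive definite and has at most 20 nonzero entries per row. Its condition number is less than 2 and is $1+O(R^{-1/4})$. The multiplier satisfies $\mu^*\ge\|H\|/2$.*

*(b) $0<\chi(\zeta-\theta)\le R^{-\delta n^2}$.*

*(c) If $\chi=1$, then witnesses exist, and each has length at least $\delta n^3\log R$.*

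PROOF. Take $s=\lfloor(R/101)^{1/4}\rfloor$ and $k=\lfloor(n-192)/144\rfloor$, and pad the instance above to dimension $n$. For suitable $R_0$ and $n_0$ we have $s\ge25$, $s\ge R^{1/8}$ and $k\ge2$. Let $\kappa=\lfloor k/2\rfloor$. For $1\le j\le\kappa$, replace the coordinates $\xi_j,\xi_{j+\kappa}$ by

$$y_j=\frac{3\xi_j+4\xi_{j+\kappa}}5,\qquad y_j'=\frac{4\xi_j-3\xi_{j+\kappa}}5 .$$

This change of variables is orthogonal, so it preserves $\theta$, $\mu^*$ and the spectrum of $H$. It raises the bound on the number of nonzero entries per row from 5 to 20.

Now multiply $H$, $\mathbf c$ and $\zeta$ by $M=200s(s^2+1)$. The data become integers, of magnitude at most

$$Mw=100(s^2+1)^2\le101s^4\le R.$$

Part (a) follows from the eigenvalue bounds and (5). By Lemma 3,

$$0<\chi(\zeta-\theta)\le Ms^{-k^2}\le R^{1-k^2/8},$$

which proves (b) for large $n_0$ and small $\delta$.

Let $\chi=1$. Witnesses exist by Theorem 1. Take any witness, fix $j\le\kappa$, and put $\rho=\xi_{j+\kappa}/\xi_j$. Lemma 4 gives $0<|\rho|\le16b^\kappa<1/100$. Since

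$$\frac{y_j}{y_j'}-\frac34=\frac{25\rho}{16-12\rho},$$

the rational number $y_j/y_j'$ is within $32b^\kappa$ of $3/4$ and is different from it. Its reduced denominator is therefore at least $b^{-\kappa}/128$. The number exceeds $1/2$, so its reduced numerator is at least $b^{-\kappa}/256$.

Write $y_j=2^ep/q$ and $y_j'=2^{e'}p'/q'$ as in the definition. At least one of that numerator and denominator is odd, and an odd one divides $pqp'q'$. So the lengths of $y_j$ and $y_j'$ total at least $\kappa\log(1/b)-8$. By (6) and (9), $b\le s^{-k/2}$. Summing over $j$, the witness has length at least

$$\kappa\left(\tfrac12\kappa k\log s-8\right)=\Omega(n^3\log R).\qquad∎$$

Theorems 1 and 2 determine both the precision and the witness length up to constant factors. We can also state the result in the parameter used by Vavasis and Zippel.

**Corollary 1** *There is a constant $C$ such that, for $n\ge n_0$ and $L\ge Cn^2$, some $n$-variable instance written in at most $L$ bits satisfies (a) and has $0<\zeta-\theta\le2^{-\Omega(nL)}$. Each of its witnesses has length $\Omega(n^2L)$.*

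PROOF. The instances of Theorem 2 contain $O(n)$ nonzero numbers. They take $O(n^2+n\log R)$ bits even when all zeros are written out. Choose $\log R$ to be a small constant times $L/n$. ∎

In this range $n^2\log n+nL=O(nL)$, so their estimate cannot be improved by more than a constant factor. We do not know whether diagonal matrices $H$ can achieve gaps of this order.

## 5 Deciding without a witness

Theorem 2 limits algorithms that write down a witness, but not those that work only with the dual function. We now show that, for positive definite $H$, the latter can be asymptotically faster. The ingredients are known; what matters is that together they cost less than the witness.

We use two published results.

- Kaltofen and Villard [2004] compute the characteristic polynomial of an $n\times n$ integer matrix with entries bounded by $h\ge2$ in $(n^{2.697263}\log h)^{1+o(1)}$ bit operations, by a Monte Carlo algorithm.
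- By Coppersmith and Winograd [1990], two $\nu\times\nu$ matrices of $\tau$-bit integers can be multiplied in $(\nu^{2.376}\tau)^{1+o(1)}$ bit operations.

Horner's rule at the precision of Theorem 1 would already take cubic time. We replace it by the scheme of Paterson and Stockmeyer [1973], in the matrix form of Brent and Kung [1978].

**Lemma 5** *Fix a constant $C$. Let $U$ be an integer polynomial of degree at most $n$ with $\tau$-bit coefficients, where $\tau\ge n$. Let $y\in[0,1]$ have at most $Cn\tau$ binary places. Then $U(y)$ can be computed to within $2^{-Cn\tau}$ in $(n^{1.688}\tau)^{1+o(1)}$ bit operations.*

PROOF. Put $\nu=\lceil\sqrt{n+1}\,\rceil$ and write $U(y)=\sum_{i<\nu}U_i(y)\,y^{\nu i}$ with $\deg U_i<\nu$. Compute $1,y,\dots,y^\nu$, truncating each product to $B$ binary places. Here $B=O(n\tau)$ is chosen below. Each computed power lies in $[0,1]$ and has error at most $\nu2^{-B}$.

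Cut the first $\nu$ powers into digits of $\tau$ bits, forming a $\nu\times O(n)$ matrix. Multiply it on the left by the $\nu\times\nu$ matrix of coefficients of the $U_i$. This takes $O(\nu)$ square matrix products and, after carrying, yields approximations to all the $U_i(y)$. Finish by Horner's rule in $y^\nu$, again truncating to $B$ places.

The error is at most $n^{O(1)}2^{\tau-B}$, so some $B=O(n\tau)$ suffices. The matrix products cost $(\nu^{3.376}\tau)^{1+o(1)}$, and the remaining work costs $(\nu B)^{1+o(1)}$. ∎

**Theorem 3** *For instances of magnitude at most $R$ with $H$ positive definite, a Monte Carlo algorithm decides whether $\theta<\zeta$, $\theta=\zeta$ or $\theta>\zeta$ in $(n^{2.7}\log R)^{1+o(1)}$ bit operations.*

PROOF. We may take $R$ to be a power of 2. Let $g=(3R)^{-2n(n+2)}$, and let $\epsilon$ be a power of 2 in $[g/8,g/4]$. By (3) and Theorem 1, the number $F(\mu^*)+2\zeta$ is either zero or at least $2g$ in absolute value. So it suffices to find $\mu\ge0$ with $F(\mu)\le F(\mu^*)+\epsilon$ and to evaluate $F(\mu)$ to within $\epsilon$. The function $F$ is convex on $[0,\infty)$, with $F'\le1$ and $F'(R)>0$. In particular $\mu^*\in[0,R]$.

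*Evaluation.* Two characteristic polynomials give

$$Q(\mu)=\det(H+\mu I),\qquad N(\mu)=\det(H+\mathbf c\mathbf c^T+\mu I)-Q(\mu),$$

and $F=\mu+N/Q$. This is the only randomized step. After the substitution $\mu=Ry$, these polynomials and their first two derivatives have coefficients of $\tau=O(n\log R)$ bits. On $[0,R]$ their values are at most $2^{O(\tau)}$ in absolute value, and $Q\ge\det H\ge1$.

Lemma 5 therefore evaluates $F$, $F'$ and $F''$ to $O(n\tau)$ places in $(n^{2.688}\log R)^{1+o(1)}$ bit operations. We show that $O(\log(n\tau))$ evaluations suffice, combining bisection with Newton's method as in Ye [1992].

*Bracketing.* To test a point $\mu\in[0,R]$, compute $F'(\mu)$ to within $\epsilon/(2R)$. This either determines its sign or shows that $|F'(\mu)|\le\epsilon/R$. In the latter case convexity gives $F(\mu)\le F(\mu^*)+\epsilon$, and we stop. We test $\mu=0$ first, and also stop if $F'(0)>0$. Otherwise $F'(\mu^*)=0$.

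Put $\lambda=R^{-n}$. Since $\det H\ge1$, every $d_i$ is at least $\lambda$. Perform a binary search among $0,\lambda,2\lambda,4\lambda,\dots,R$, followed by three ordinary bisections. After $O(\log\tau)$ tests we have an interval $[l_0,u_0]$ containing $\mu^*$, of width at most $S/8$, where $S=l_0+\lambda$.

*Refinement.* Suppose $\mu^*\in[l,u]\subseteq[l_0,u_0]$ and $u-l\le\gamma S$; initially $\gamma=1/8$. The partial fraction formula for $F$ gives $|F'''|\le3F''(l)/S$ on $[l,u]$. By Taylor's theorem, the Newton iterate $l-F'(l)/F''(l)$ is within $\frac32\gamma^2S$ of $\mu^*$.

Compute this iterate to within $\frac12\gamma^2S$. This locates $\mu^*$ in an interval of width $4\gamma^2S$, which we intersect with $[l,u]$. Each step thus squares $4\gamma$, whose initial value is $1/2$. After $O(\log(n\tau))$ steps we have $\gamma S\le\epsilon$, and then $F(u)\le F(\mu^*)+\epsilon$ because $F'\le1$.

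It remains to check the precision. From $F'(l)\le0$ and $d_i+l\le2R$ we get $F''(l)\ge1/R$, so the division loses only $O(\tau)$ places. Before termination, $\gamma^2S>\epsilon^2/(2R)$. Hence $O(n\tau)$ binary places suffice throughout. ∎

For example, let $R=n$. Every positive definite instance of magnitude at most $n$ can be decided, with bounded error probability, in $n^{2.7+o(1)}$ bit operations. Yet for large $n$ some of these instances have witnesses and none shorter than $\delta n^3\log n$ bits.
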